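# A Distribution-Free Chernoff Bound for Reweighted Moments, with Application to Local Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The local likelihood density estimate of Loader (1996) matches $k$ local sample moments to those of a log-polynomial model. The error of such a fit is governed by the Cramér transform $I_P$ at the estimated moment vector. For $k=1$, Chernoff's inequality controls this quantity for every distribution $P$. For $k\ge2$ no such bound holds for the sample mean, or for any trimmed mean.

We construct a randomized weighted mean $\hat m$ of $n$ independent observations, not depending on $P$, such that
$$E\exp\{(1-\varepsilon)nI_P(\hat m)\}\le(2k)^{Ck}$$
for every distribution $P$ on $R^k$ and every $n\ge Ck\log 2k$. The constant $C$ depends only on $\varepsilon$. The factor $1-\varepsilon$ cannot be replaced by 1, and the exponent $k\log 2k$ is optimal up to the logarithm. For rational data, the expected number of operations needed to compute $\hat m$ is polynomial in the length of the input.

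Using $\hat m$ in the local likelihood equations gives a finite sample Kullback–Leibler bound on any bounded window where the log density is uniformly close to a polynomial. No condition is placed on the shape of the support or the size of the density.

*Some key words and phrases:* Chernoff bound; Exponential families; Local likelihood; Moment matching.

*AMS subject classifications:* Primary 62G05; Secondary 60F10, 62G07, 62H12.

## 1 Introduction

Local likelihood density estimation (Loader, 1996; Hjort and Jones, 1996) fits a parametric model inside a smoothing window. For log-polynomial models, Loader observes that the fit is a moment match: one computes $k$ local sample moments and returns the model having those moments. After his Theorem 3, he suggests that performance should depend only on how well the model approximates the density over the window. His theorems, however, are asymptotic statements about a fixed density. They give no uniform guarantee in tails or on irregular supports.

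Whether moment matching can be guaranteed without conditions is a question about estimating a mean. For a distribution $P$ on $R^k$, the Cramér transform is
$$I_P(m)=\sup_\theta\{\theta^Tm-\log E_Pe^{\theta^TY}\}.\tag{1}$$
If $P$ belongs to a natural exponential family and $Q$ is the member with mean $m$, then $I_P(m)=KL(Q\|P)$. When $k=1$, the inequality of Chernoff (1952) gives $\Pr\{nI_P(\bar Y)\ge t\}\le2e^{-t}$ for every $P$, and so covers all one parameter families at once.

This paper gives a corresponding result in every dimension. The sample mean has to be reweighted. For $n\ge Ck\log 2k$ the reweighted mean obeys Chernoff's inequality, with $2$ replaced by $(2k)^{Ck}$ and an arbitrarily small relative loss in the exponent. Nothing is assumed about $P$, and the weights make no use of a model.

Chernoff's inequality extends to convex sets in any dimension (Csiszár, 1984), but $\{I_P>t\}$ is the complement of a convex set. Bounds for this event are known for the multinomial (Agrawal, 2020), and for other families under regularity conditions (Spokoiny, 2012; Maillard, 2018; Ostrovskii and Bach, 2021). The closest published result free of such conditions concerns $\rho$-estimators (Baraud and Birgé, 2018). In any given exponential family, these attain squared Hellinger risk of order $k/n$ up to a factor $\log(n/k)$. They use the whole family, and are not known to be computable in polynomial time in general; see Compton and Li (2026).

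Several ingredients of our construction come from earlier work.

- The pilot weights are a discrete form of the scalings of Maronna (1976) and Forster (2002).
- Bounding leverages from a uniform subsample follows Cohen et al. (2015).
- The merging step is a connectivity argument of the kind used by Ghaffari, Karger and Panigrahi (2017).
- Describing an object by a few sample points and a few digits is the compression idea of Ashtiani et al. (2020).
- Testing a mean by reweighting held-out data combines ideas of Owen (1988) and Wasserman, Ramdas and Balakrishnan (2020).

The results are stated in section 2, and the weights are constructed in section 3. Section 4 contains the proofs. Section 5 compares the estimate with other methods and records its limitations.

## 2 The Reweighted Estimate

We first show that the usual estimates of a mean fail, already in the plane.

**Example:** Let $P$ be uniform on the $N$ points $(s,s^2)$ with $s=T,T^2,\dots,T^N$, where $T=3+3\log N$. Let $m$ be any weighted mean of the observations. Let $s_*$ be the largest $s$ receiving positive weight, and let $w$ be its normalized weight. Choose $\theta$ so that
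$$\theta^T(s,s^2)=(2s/s_*-s^2/s_*^2)\log N.$$
This equals $\log N$ at $s_*$, lies in $[0,2/3]$ at smaller support points, and is negative at larger ones. Hence $Ee^{\theta^TY}\le3$, and
$$I_P(m)\ge w\log N-\log3.$$
The mean of any subset of the sample has $w\ge1/n$. For every $n$, its Cramér transform can therefore be made arbitrarily large, with probability one. A successful weighted mean must use positive weights that are arbitrarily small.

**Theorem 1** *For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge1$ and $n\ge Ck\log 2k$. The randomized procedure of section 3 assigns weights $w_i\in[0,1]$ to any $Y_1,\dots,Y_n\in R^k$, and at least $(1-\varepsilon)n$ of them equal 1. If the $Y_i$ are independent with any common distribution $P$, then $\hat m=\sum w_iY_i/\sum w_i$ satisfies*
$$E\exp\{(1-\varepsilon)nI_P(\hat m)\}\le(2k)^{Ck}.\tag{2}$$
*For rational data and fixed $\varepsilon$, the expected number of arithmetic operations, square roots, comparisons and random draws is polynomial in the length of the input.*

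**Remarks:**

i) By Markov's inequality, with probability at least $1-e^{-t}$,
$$\theta^T\hat m\le\log E_Pe^{\theta^TY}+\frac{Ck\log 2k+t}{(1-\varepsilon)n}\qquad\text{for all }\theta\in R^k.$$

ii) Suppose $P$ lies in a natural exponential family, and some member $\hat P$ has mean $\hat m$. Then $KL(\hat P\|P)=I_P(\hat m)$. The same $\hat m$ serves for every carrier measure.

iii) For $P=N(\mu,I)$ we have $I_P(m)=|m-\mu|^2/2$. The sample mean is minimax for bowl-shaped losses (van der Vaart, 1998, Proposition 8.6). For any estimate, the supremum over $\mu$ of the left side of (2) is therefore at least $\varepsilon^{-k/2}$. Thus $\varepsilon=0$ is impossible, and at most the logarithm can be removed from $k\log 2k$.

We now return to density estimation. Let $X_1,\dots,X_n$ be independent with density $f$ on a measurable set $\mathcal X\subset R^d$. Fix a fitting point and a bandwidth, and absorb both into the notation. Let $K:\mathcal X\to[0,1]$ be the weight function. We assume that the window $\{K>0\}$ is bounded and has positive Lebesgue measure. Let $A(u)$ be the vector of the $k=\binom{p+d}{d}$ monomials of degree at most $p$.

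**Definition 1 (Reweighted local likelihood fit)** *Compute $\hat m$ from $Y_i=K(X_i)A(X_i)$, with $\varepsilon=1/2$. If $\hat m=0$, put $\hat f=0$. Otherwise put $\hat f=\exp(\hat a^TA)$, where*
$$\hat m=\int_{\mathcal X}A(u)K(u)\exp(\hat a^TA(u))\,du.\tag{3}$$

With $\bar Y$ in place of $\hat m$, (3) is Loader's system (9).

**Theorem 2** *There is a universal constant $C$ with the following property. Let $n\ge Ck\log 2k$, and suppose that $|\log f-a^TA|\le\delta\le1$ on the window, for some $a$. Then $\hat f$ is almost surely well defined, and for each $t>0$, with probability at least $1-e^{-t}$,*
$$\int_{\mathcal X}K\Big(\hat f\log\frac{\hat f}{f}-\hat f+f\Big)\le C\,\frac{k\log 2k+t}{n}+2\delta^2\int_{\mathcal X}Kf.\tag{4}$$

Dividing by $\int Kf$ gives a variance term inversely proportional to the expected weighted count in the window, plus a squared bias. The coefficients $a$ and the shape of $\mathcal X$ do not enter.

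## 3 Computation

Put
$$\alpha=\varepsilon/10,\qquad M=\lceil C_0\log 2k\rceil,\qquad B=10^6M(k+1)^2,$$
where $C_0$ is sufficiently large in terms of $\varepsilon$. Assume $n\ge5M(k+1)/\alpha$. From now on $C$ denotes constants depending only on $\varepsilon$.

Let $V_i=(1,Y_i)\in R^{k+1}$. For a positive semidefinite matrix $G$, write $\|V\|_G^2=V^TG^+V$ if $V$ is in the range of $G$, and $\|V\|_G=\infty$ otherwise. The symbol $\preceq$ denotes the semidefinite order.

The first step finds weights under which no observation has large leverage. Their scales are set by the same observations that they weight, and may have unlimited range. The later steps move the scales to values that can be read off from a few discarded observations.

**Step 1 (Pilot weights).** Choose a subspace $W$ maximizing $\#\{i:V_i\in W\}-3M\dim W$, and let $r=\dim W$. Set $\kappa_i=1$ if $V_i\in W$ and $\kappa_i=0$ otherwise. Let $G=M^{-1}\sum\kappa_i^2V_iV_i^T$. While some $V_i\in W$ has $\kappa_i\|V_i\|_G>1$, halve $\kappa_i$ and update $G$. Finally put $u_i=\kappa_iG^{-1/2}V_i$, regarded as a vector in $R^r$, with $u_i=0$ if $V_i\notin W$.

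**Lemma 1** *Step 1 terminates with $r\ge1$. Moreover $\sum u_iu_i^T=MI$, $|u_i|^2\le\min(1,\|V_i\|_G^2)$, and*
$$\sum_{i=1}^n\min(1,\|V_i\|_G^2)\le5M(k+1).\tag{5}$$

**Proof:** Comparing $W$ with $R^{k+1}$ shows that at most $3M(k+1-r)$ vectors lie outside $W$. In particular $r\ge1$. Comparing $W$ with a subspace $W'\subset W$ shows that at least $3M(r-\dim W')$ vectors lie in $W\setminus W'$. By Edmonds (1965), this condition for all $W'$ implies that the vectors in $W$ include $3M$ disjoint bases of $W$.

Take determinants in a fixed basis of $W$, and consider
$$\Phi=\log\det\sum\kappa_i^2V_iV_i^T-\frac1{3M}\sum_{V_i\in W}\log\kappa_i^2.$$
By the Cauchy–Binet formula, $\Phi$ is at least the average of the log squared determinants of the $3M$ bases. A halving multiplies the determinant in $\Phi$ by at most $1-3/(4M)$, and adds $(\log4)/(3M)$ to the second term. So $\Phi$ falls by at least $1/(4M)$, and the loop ends.

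The statements about $u_i$ follow from the definitions. Since $G$ only decreases, every index that has been halved has $|u_i|^2>1/4$. As $\sum|u_i|^2=Mr$, there are at most $4Mr$ such indices. Those with $\kappa_i=1$ contribute at most $Mr$ to (5), and those outside $W$ at most $3M(k+1-r)$. $\square$

Steps 2 to 5 form a *trial*. Trials are repeated independently until one is not abandoned.

**Step 2 (Splitting).** Form random sets $S_0,S_1,S_2,S_3$ of indices, with all memberships independent. Each index enters $S_0$ with probability $\beta=1/(500M(k+1))$, and each of the other sets with probability $\alpha$. Let $J$ be the set of indices belonging to none of them. Put
$$G_0=\sum_{i\in S_0}V_iV_i^T,\qquad q_i=\min(1,\|V_i\|_{G_0}^2),\qquad z_c=\frac{(1-\alpha)^3}{\alpha}\sum_{i\in S_1\setminus S_0,\ q_i<1}V_i.$$
The *mass* of a set of indices is the sum of its $q_i$. Using independent uniform variables $U_{il}$, let $R_l=\{i\in S_l:U_{il}\le q_i\}$ for $l=1,2,3$, and let $\mathcal R=R_1\cup R_2\cup R_3$. Abandon the trial unless
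$$G_0\preceq G,\qquad\sum q_i\le B,\qquad|\mathcal R|\le B,\qquad|J|\ge(1-5\alpha)n,\tag{6}$$
$$\sum_{i\in J}u_iu_i^T\succeq\frac M4I,\qquad\sum_{i\in R_1}\frac{u_iu_i^T}{q_i}\succeq I,\tag{7}$$
$$\Big\|\sum_{i\in J,\ q_i<1}V_i-z_c\Big\|_G\le B.\tag{8}$$

**Step 3 (Coordinates).** Choose $b_1,\dots,b_r\in R_1$ so that the vectors $e_j=u_{b_j}/\sqrt{q_{b_j}}$ form a basis in which every $u_i/\sqrt{q_i}$, $i\in R_1$, has coefficients in $[-2,2]$. To find one, start from any basis among these vectors, and exchange a vector whenever a coefficient is too large. Each exchange more than doubles the absolute determinant.

For $V_i\in W$ write $V_i=\sum_{j=1}^rc_{ij}V_{b_j}$, and add the coordinate $c_{i0}=\sqrt{q_i}$. Put
$$s_0=1,\qquad s_j=\frac{B\kappa_{b_j}}{\sqrt{q_{b_j}}}\quad(j\ge1),\qquad g_{ij}=\frac{c_{ij}/s_j}{\max_{0\le j'\le r}|c_{ij'}|/s_{j'}}.$$
Let $\eta=B^{-4r}$. We say that $i$ *touches* $j$ if $|g_{ij}|\ge\eta$. Indices with $V_i\notin W$ touch nothing.

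**Step 4 (Blocks).** Start with the groups $\{0\},\dots,\{r\}$. A *bridge* of a group is an index touching both that group and another group not yet removed. Whenever the bridges of some group have mass at most $M/16$, remove that group. When no group can be removed, take the next element of $R_2$, in increasing order of $U_{i2}/q_i$, and merge all the remaining groups that it touches. Abandon the trial if an element is needed and $R_2$ is exhausted.

Call the groups, in order of removal, the *blocks* $\mathcal C_1,\mathcal C_2,\dots$. An index has *class* $l$ if $\mathcal C_l$ is the last block it touches.

**Step 5 (Scales).** For $i$ of class $l$ and $l'\ne l$, put
$$\ell(i,l')=\min_{j\in\mathcal C_{l'}}\log\frac{\vartheta}{|g_{ij}|}\in[0,\infty],\qquad\vartheta=\begin{cases}1,&l'<l,\\ \eta,&l'>l.\end{cases}$$
For each $i\in R_3$ of class $l$, draw an edge of length $\ell(i,l')$ from $l$ to each $l'$. Let $t_l$ be the length of a shortest path from $l$ to the block containing $0$.

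Call an index $i$ of class $l$ *lost* if $t_l>\ell(i,l')+t_{l'}$ for some $l'$. Abandon the trial unless every $t_l$ is finite and the lost indices of each class have mass at most $M/16$. Put $\sigma_j=s_je^{t_l}$ for $j\in\mathcal C_l$. Then $\sigma_0=1$ and $\sigma_j\ge s_j$.

**Step 6 (Weights).** For $i\in J$ with $V_i\in W$, put
$$w_i=1\Big/\max\Big(1,\max_{1\le j\le r}|c_{ij}|/\sigma_j\Big).$$
All other weights are zero.

For rational data, each step takes polynomially many operations. The subspace $W$ is found by minimizing the submodular function $D\mapsto3M\,\mathrm{rank}\{V_i:i\in D\}-|D|$, which needs polynomially many evaluations (Schrijver, 2000). The numbers of halvings and exchanges are controlled by logarithms of nonzero determinants, and these are polynomial in the input length. Shortest paths can be computed multiplicatively. Lemma 3 below shows that the expected number of trials is at most two.

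## 4 Finite Sample Theory

Lemmas 2 to 4 hold for every fixed data set. The distribution $P$ first appears in Lemma 5.

**Lemma 2** *Suppose (6) and (7) hold.*

*(a) If $V=\sum_{j=1}^rc_jV_{b_j}$, then $\sum_j(c_j/s_j)^2\le\|V\|_G^2$.*

*(b) If $V_i\in W$, $\sigma_0=1$ and $\sigma_j\ge s_j$ for all $j$, then*
$$\max\Big(1,\max_{j\ge1}|c_{ij}|/\sigma_j\Big)=q_i^{-1/2}\max_{j\ge0}|c_{ij}|/\sigma_j.$$
*If $q_i<1$, then $V_i\in W$ and both sides equal 1.*

*(c) Let $g_i=(g_{i1},\dots,g_{ir})^T$. If $D$ has mass at most $M/8$, then*
$$\sum_{i\in J\setminus D,\ V_i\in W}q_ig_ig_i^T\succeq B^{-3}I.$$

**Proof:** Since $G_0\preceq G$,
$$|u_i|^2\le\min(1,\|V_i\|_G^2)\le q_i.\tag{9}$$
Let $F$ be the matrix with columns $Be_j$. By (7) and Step 3,
$$I\preceq4r|R_1|B^{-2}FF^T\preceq FF^T.$$
By (9), $\|F\|^2\le rB^2\le B^3$. The vector $(c_j/s_j)$ equals $F^{-1}G^{-1/2}V$, which proves (a).

Part (b) is immediate if $q_i=1$. If $q_i<1$, then (a) and (9) give $|c_{ij}|/\sigma_j\le\|V_i\|_G\le\sqrt{q_i}$ for $j\ge1$, and (b) follows.

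By (b), $\sqrt{q_i}\,g_i$ is $F^{-1}G^{-1/2}V_i$ divided by $\max(1,\max_{j\ge1}|c_{ij}|/s_j)$. This divisor is at most $\max(1,\|V_i\|_G)\le1/\kappa_i$. So $\sqrt{q_i}\,g_i$ is $F^{-1}u_i$ times a scalar that is at least 1. By (7) and (9), $\sum_{J\setminus D}u_iu_i^T\succeq(M/8)I\succeq I$, and (c) follows. $\square$

**Lemma 3** *For every data set, a trial succeeds with probability at least $1/2$.*

**Proof:** There are nine checks. For large $C_0$, we show that each contributes at most $1/100$ to the probability of failure.

*Conditions (6).* By (5) and Markov's inequality, $\sum_{S_0}\min(1,\|V_i\|_G^2)<1$ with probability at least $0.99$. This implies $G_0\preceq G$.

Let $\lambda_i=\|V_i\|_{G_i}^2$, where $G_i=\sum_{j\in S_0\cup\{i\}}V_jV_j^T$. Then $q_i\le2\lambda_i$, and $\lambda_i$ is independent of the event $i\in S_0$. Since $\sum_{S_0}\lambda_i=\mathrm{rank}\,G_0$, we obtain
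$$E\sum q_i\le2(k+1)/\beta=B/1000.$$
Markov's inequality now bounds $\sum q_i$ and $|\mathcal R|$. Chebyshev's inequality bounds $|J|$, whose mean is at least $(1-4\alpha)n$.

*Conditions (7).* We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most 1. If its mean is $\succeq\lambda I$, then the sum is $\succeq(\lambda/2)I$ except with probability $re^{-\lambda/8}$. For the first sum take $\lambda=M/2$. For the second, condition on $S_0$ with $G_0\preceq G$, use (9), and take $\lambda=\alpha M$.

*Condition (8).* Condition on $S_0$ with $G_0\preceq G$ and $\sum q_i\le B$. The vector in (8) is a sum of terms $\xi_iV_i$ over $i\notin S_0$ with $q_i<1$. The $\xi_i$ are independent and centered, and $|\xi_i|\le1/\alpha$. By (9), its expected squared norm is at most $B/\alpha^2$. Markov's inequality applies.

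For the last two checks we run Steps 3 to 5 whenever $G_0\preceq G$ and the second condition of (7) holds. These events, and the $g_{ij}$, depend only on $S_0$ and $R_1$, on which we condition.

*Step 4.* Let $i\in R_2$ arrive at time $U_{i2}/q_i\in[0,1]$. An index that has not arrived has arrival rate at least $\alpha q_i$. An index that has arrived is never again a bridge.

Let $N_t$ be the number of groups remaining at time $t$, after all possible removals. The arrival of a bridge touching $\nu_i\ge2$ groups reduces $N_t$ by at least $\nu_i/2$. Every remaining group has bridges of mass more than $M/16$, so $\sum q_i\nu_i\ge N_tM/16$, the sum being over bridges. The drift of $N_t$ is therefore at most $-\alpha MN_t/32$, and
$$\Pr(N_1>0)\le EN_1\le(k+2)e^{-\alpha M/32}.$$

*Step 5.* Condition also on the outcome of Step 4. Fix a block $l$ not containing $0$, and condition on the part of $R_3$ outside class $l$. Let $d_{l'}$ be the shortest path length from $l'$ to the block containing $0$, using no edge that leaves $l$. For $i$ of class $l$ put
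$$\tau_i=\min_{l'\ne l}\{\ell(i,l')+d_{l'}\}.$$
These numbers are fixed by the conditioning. They are finite because $g_{i0}\ne0$.

Edge lengths are nonnegative. Hence $t_l$ is the least $\tau_i$ among members of $R_3$ of class $l$, or $\infty$ if there are none, and $t_{l'}\ge\min(d_{l'},t_l)$. It follows that an index with $\tau_i\ge t_l$ is not lost.

Order the class by $\tau_i$. If $\{i:\tau_i<t_l\}$ has mass more than $M/16$, then $R_3$ misses the shortest initial segment having mass more than $M/16$. This has probability at most $e^{-\alpha M/16}$. Take a union bound over $l$.

It remains to see that $t_l$ is finite when none of the failures above occurs. Let $j\in\mathcal C_l$. The indices touching $j$ have mass more than $M/8$, since otherwise Lemma 2(c) would give $B\eta^2\ge B^{-3}$. By Step 4, those that also touch a later block have mass at most $M/16$. So class $l$ has mass more than $M/16$, and cannot be contained in $\{i:\tau_i<t_l\}$. Thus $t_l<\infty$. $\square$

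For a successful trial, let $v_i\in R^r$ be the coordinates of $w_iV_i$ in the basis $\sigma_1V_{b_1},\dots,\sigma_rV_{b_r}$. The next lemma shows that the retained observations are well spread in these coordinates, and that the discarded observations determine the scales to within a bounded range.

**Lemma 4** *In a successful trial:*

*(a) $|v_{ij}|\le\sqrt{q_i}$, and $\det\sum_{i\in J}v_iv_i^T\ge B^{-5r}$.*

*(b) Join $j,j'\in\{0,\dots,r\}$ if some $i\in\mathcal R$ has $c_{ij}c_{ij'}\ne0$ and*
$$\big|\log(\sigma_j/\sigma_{j'})-\log|c_{ij}/c_{ij'}|\big|\le B^2.$$
*The resulting graph is connected.*

**Proof:** For $i$ of class $l$ and $j\in\mathcal C_{l'}$, put $h_{ij}=g_{ij}e^{t_l-t_{l'}}$. As $j$ varies, $h_{ij}$ is proportional to $c_{ij}/\sigma_j$. If $i$ is not lost, then $|h_{ij}|\le1$ for all $j$, and $|h_{ij}|\le\eta$ on blocks later than $\mathcal C_l$.

(a) The bound on $v_{ij}$ follows from Lemma 2(b). Let $J_l$ be the set of indices in $J$ that have class $l$ and are not lost. Let $H$ be the matrix with rows $\sqrt{q_i}(h_{i1},\dots,h_{ir})$, for $i\in\bigcup J_l$. By Lemma 2(b), $v_i^T$ is the corresponding row divided by $\max_{j\ge0}|h_{ij}|\le1$. Hence
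$$\sum_{i\in J}v_iv_i^T\succeq H^TH.$$

Fix $l$, and apply Lemma 2(c) to the set $D$ consisting of the lost indices of class $l$ and the indices touching both $\mathcal C_l$ and a later block. An index of $J\setminus D$ that is outside $J_l$ does not touch $\mathcal C_l$. Let $H_l$ be the submatrix of $H$ with rows $J_l$ and columns $\mathcal C_l\setminus\{0\}$. Then
$$H_l^TH_l\succeq(B^{-3}-Br\eta^2)I\succeq B^{-4}I.$$

Obtain $\tilde H$ from $H$ by setting to zero, in each row of class $l$, the entries in later blocks. Expand $\det\tilde H^T\tilde H$ by Cauchy–Binet, and keep only the minors that take $|\mathcal C_l\setminus\{0\}|$ rows from each $J_l$. These minors are block triangular, so
$$\det\tilde H^T\tilde H\ge\prod_l\det H_l^TH_l\ge B^{-4r}.$$
Since $\|\tilde H\|\le\sqrt{rB}\le B$, the least singular value of $\tilde H$ is at least $B^{1-3r}$. Also $\|H-\tilde H\|\le B\eta=B^{1-4r}$. Each singular value of $H$ is therefore at least half the corresponding one of $\tilde H$. Thus $\det H^TH\ge4^{-r}B^{-4r}\ge B^{-5r}$.

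(b) We have $\log(1/\eta)\le B^2$. So $j$ and $j'$ are joined whenever some $i\in\mathcal R$ has both $|h_{ij}|$ and $|h_{ij'}|$ in $[\eta,1]$. They are also joined if they lie in one block and some $i\in\mathcal R$ touches both. The merges of Step 4 therefore connect each block.

Next take a shortest path tree in Step 5. An edge of this tree from $l$ to $l'$ comes from some $i\in R_3$ of class $l$ with $t_l=\ell(i,l')+t_{l'}$. Then $|h_{ij'}|\in\{1,\eta\}$ for some $j'\in\mathcal C_{l'}$. Also $|h_{ij}|\in[\eta,1]$ for some $j\in\mathcal C_l$, because $i$ touches $\mathcal C_l$. These edges connect the blocks. $\square$

Let $L=11M(k+1)$. Say that $z\in R^{k+1}$ *fits* $J$ if
$$z=\sum_{i\in J}\omega_iV_i\quad\text{for some }\omega_i\in[0,1+\alpha]\text{ with }\sum_{i\in J}(\omega_i-1)^2\le L.$$
With $V=(1,Y)$, define
$$\Psi(z)=\sup\{v^Tz:\ E_Pe^{v^TV}\le1\}.$$
This function is convex and nonnegative, and $\Psi(z_0,z_0m)=z_0I_P(m)$ for $z_0>0$.

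**Lemma 5** *Let $J$ and $z$ be fixed, and let $Y_i$, $i\in J$, be independent with law $P$. Then*
$$\Pr(z\text{ fits }J)\le\exp\{L/\alpha-\Psi(z)/(1+\alpha)\}.$$

**Proof:** Apply the variational formula for relative entropy to the Bernoulli laws with parameters $\omega/(1+\alpha)$ and $1/(1+\alpha)$, and bound relative entropy by the $\chi^2$ divergence. For $\omega\in[0,1+\alpha]$ and real $x$, this gives
$$\frac{\omega x}{1+\alpha}\le\log\frac{\alpha+e^x}{1+\alpha}+\frac{(\omega-1)^2}{\alpha}.$$
Let $Ee^{v^TV}\le1$. If $z$ fits $J$, summing over $J$ with $x=v^TV_i$ yields
$$\prod_{i\in J}\frac{\alpha+e^{v^TV_i}}{1+\alpha}\ge\exp\Big\{\frac{v^Tz}{1+\alpha}-\frac L\alpha\Big\}.$$
The product has mean at most 1. Use Markov's inequality and optimize over $v$. $\square$

**Proof of Theorem 1:** Consider one trial, and suppose it succeeds. By Lemma 2(a), every $i\in J$ with $\|V_i\|_G\le1$ has $w_i=1$. By (5), at most $5M(k+1)\le\alpha n$ indices of $J$ have $w_i<1$. Hence at least $(1-6\alpha)n$ weights equal 1. Writing $z^*=\sum_Jw_iV_i$, we have
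$$(1-\varepsilon)nI_P(\hat m)\le\Psi(z^*)/(1+\alpha).\tag{10}$$

*A large set of fitting vectors.* Consider
$$\Pi=\Big\{\sum_{i\in J}w_i(1+y^Tv_i)V_i:\ y\in[-B^{-2},B^{-2}]^r\Big\}.$$
Here $|y^Tv_i|\le\sqrt{q_i}/B\le\alpha$, and so $\sum(y^Tv_i)^2\le1$. It follows that every point of $\Pi$ fits $J$.

Use coordinates in the basis $\sigma_jV_{b_j}$. Then $\Pi$ is a parallelepiped centered at $z^*$, and by Lemma 4(a) its volume is at least $B^{-7r}$. Its points differ from $z^*$ by at most 1 in each coordinate.

Each coordinate of $z^*-z_c$ is at most $2B$ in absolute value. Indeed, at most $B$ indices have $q_i=1$, and each contributes at most 1. The other indices of $J$ have $w_i=1$, and are covered by (8) and Lemma 2(a). Therefore $\Pi$ lies in the cube of half-width $3B$ about $z_c$.

*A measure that does not use the retained observations.* Define a subprobability measure $\pi$ on $R^{k+1}$ by the following experiment. It produces nothing if any instruction cannot be carried out.

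1. Draw $r'$ uniformly from $\{1,\dots,k+1\}$, and $b'_1,\dots,b'_{r'}$ uniformly from $\mathcal R$. Require the $V_{b'_j}$ to be linearly independent. Compute the coordinates $c'_{ij}$ of those $V_i$, $i\in\mathcal R$, that lie in their span. Put $c'_{i0}=\sqrt{q_i}$ and $\sigma'_0=1$.
2. Repeat $r'$ times. Draw $j,j'$ uniformly from $\{0,\dots,r'\}$, $i$ uniformly from $\mathcal R$, and $x$ uniformly from $[-2B^2,2B^2]$. Set $\sigma'_j=\sigma'_{j'}|c'_{ij}/c'_{ij'}|e^x$.
3. Return $z_c+\sum_jy_j\sigma'_jV_{b'_j}$, with $y$ uniform on $[-9B,9B]^{r'}$.

The measure $\pi$ is defined whether or not the trial succeeds. It depends only on the randomization of the trial and on the observations outside $J$.

Suppose the trial succeeds. With probability at least $B^{-r}/(k+1)$, the experiment selects $r$ and $b_1,\dots,b_r$. By Lemma 4(b), it can then follow a spanning tree outward from $0$, drawing each $x$ within $1/r$ of the value that reproduces $\sigma_j/\sigma_{j'}$. This has conditional probability at least
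$$\{2r(r+1)^2B^3\}^{-r},$$
and gives $e^{-1}\le\sigma'_j/\sigma_j\le e$ for all $j$. The box in the last instruction then contains $\Pi$, and the density on it is at least $(18eB)^{-r}$. Since $\Pi$ has volume at least $B^{-7r}$ and $\log B\le C\log 2k$,
$$\pi\ge(2k)^{-Ck}\,\mathrm{Unif}(\Pi).\tag{11}$$

*Conclusion.* By Jensen's inequality and (11),
$$1_{\{\text{success}\}}\,e^{\Psi(z^*)/(1+\alpha)}\le(2k)^{Ck}\int1_{\{z\text{ fits }J\}}\,e^{\Psi(z)/(1+\alpha)}\,\pi(dz).$$
Condition on the randomization of the trial and on the observations outside $J$. This fixes $\pi$. The set $J$ was drawn independently of the data, so the observations in $J$ remain independent with law $P$. By Lemma 5, the integral has expectation at most $e^{L/\alpha}\le(2k)^{Ck}$. A point with $\Psi(z)=\infty$ fits with probability zero, and contributes nothing.

Given the data, the first successful trial has the law of one trial conditioned on success. By Lemma 3, this conditioning increases expectations by a factor of at most 2. Together with (10), this proves (2). The operation count was given in section 3. $\square$

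**Proof of Theorem 2:** Let $P$ be the law of $K(X)A(X)$, and write $I_*=I_P(\hat m)$. By Theorem 1, $I_*$ is almost surely finite. Since $e^{Kx}-1\le K(e^x-1)$ for $K\in[0,1]$, definition (1) gives
$$b^T\hat m\le I_*+\int Kf\,(e^{b^TA}-1)\qquad\text{for all }b.\tag{12}$$

The function $b\mapsto b^T\hat m-\int Ke^{b^TA}$ is finite and strictly concave. If it has no maximizer, it is nondecreasing along some direction $v\ne0$. Then $v^T\hat m\ge0$, and $v^TA\le0$ almost everywhere on the window. The latter inequality is strict almost everywhere, because $v^TA$ is a nonzero polynomial. Apply (12) to $b+sv$ and let $s\to\infty$. This gives $b^T\hat m\le I_*$ for every $b$, so $\hat m=0$. Thus (3) has a unique solution whenever $\hat m\ne0$.

If $\hat m=0$, letting $b^TA$ be a constant tending to $-\infty$ in (12) gives $\int Kf\le I_*$. This integral is the left side of (4).

Otherwise put $\rho=\log f-a^TA$, and take $b=\hat a-a$ in (12). Then $fe^{b^TA}=\hat fe^\rho$, and (3) gives
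$$\int K\Big(\hat f\log\frac{\hat f}f-\hat f+f\Big)\le I_*+\int K\hat f\,(e^\rho-1-\rho)\le I_*+\delta^2\int K\hat f.$$
Taking $b^TA=1$ in (12) gives $\int K\hat f\le I_*+2\int Kf$. In both cases the left side of (4) is at most $2I_*+2\delta^2\int Kf$. Theorem 1 and Markov's inequality complete the proof. $\square$

## 5 Comparisons

Ordinary local likelihood is computed in two stages: the moments are accumulated, and then the equations are solved. Reweighting changes only the first stage. That stage still uses neither the support $\mathcal X$ nor any integral of the model.

The bound for $\rho$-estimators carries a factor $\log(n/k)$, where ours carries $\log 2k$. Our loss, $KL(\hat P\|P)$, dominates squared Hellinger distance, and $\hat m$ is computed without knowing the family. On the other hand, $\rho$-estimators tolerate misspecification measured in Hellinger distance. Theorem 2 asks for uniform approximation of $\log f$.

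Robust estimates of a mean, such as that of Lugosi and Mendelson (2019), control Euclidean error under a second moment assumption. The two guarantees are not comparable. The Cramér transform adapts to the shape of $P$, and is infinite outside the closed convex hull of its support. But it can vanish in directions where $P$ has no exponential moments, and Theorem 1 then says nothing about Euclidean error. With a bounded window, the vectors $K(X_i)A(X_i)$ are bounded and this degeneracy does not arise.

Some limitations remain. Theorem 2 bounds the error integrated over the window, not the error at its center. Neither theorem concerns $KL(P\|\hat P)$, the direction considered by Le Priol et al. (2021). The constants in section 3 were chosen to simplify the proof, and are far too large for ordinary sample sizes. Finally, we do not know whether $(2k)^{Ck}$ in (2) can be replaced by $C^k$.
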